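# A Short Proof of Asymptotic Normality for Multivariate Signed Rank Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hössjer and Croux (1995) found the limit law of their multivariate signed rank statistic under local shifts, and that of the associated location estimator. We give a short, self-contained proof under their assumptions: spherical errors with finite Fisher information, and a score function that is a difference of square integrable monotone functions. For the estimator the score function is non-negative and non-decreasing, and the slope in the denominator of the limiting variance must be non-zero, which is automatic in dimensions above one. A single approximation by a smooth statistic, together with Gronwall's inequality, replaces Hájek's representation theorem, the likelihood ratio expansion, Le Cam's third lemma and the truncation of scores. A supplementary argument covers the affine invariant test, for bounded scores, a root-$n$ consistent scatter estimate and a radial density of order $1/r$.

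**Key words and phrases.** Asymptotic linearity, contiguity, Gronwall's inequality, R-estimator, signed ranks, spherical symmetry.

## 1 Introduction

A spherically symmetric random vector has a uniformly distributed direction, independent of its length. Signed rank methods keep the direction and replace the length by its rank. For $x\in\mathbb R^p$ put $U(x)=x/\|x\|$, with $U(0)=0$. Given scores $a_n(1),\dots,a_n(n)$ and a sample $X=(X_1,\dots,X_n)$, Hössjer and Croux (1995), henceforth HC, test whether the centre $\mu$ is zero by means of

$$T_n(X)=\sum_{i=1}^n a_n(R(\|X_i\|))\,U(X_i). \tag{1.1}$$

Here $R$ denotes the rank, with ties broken by index. They estimate $\mu$ by a minimizer $\hat\mu_n$ of

$$D_n(\theta)=\sum_{i=1}^n a_n(R(\|X_i-\theta\|))\,\|X_i-\theta\|. \tag{1.2}$$

Shifts and linear maps act on a sample one observation at a time.

The main result of HC is the asymptotic normality of $T_n$ under local shifts and of $\hat\mu_n$ (their Theorems 2.1 and 2.3). For $T_n$ they use the representation theorem of Hájek and Šidák (1967), the expansion of the log likelihood ratio, and Le Cam's third lemma. For $\hat\mu_n$ they prove asymptotic linearity separately, refer to Jurečková (1969) for unbounded scores, and pass to a uniform quadratic approximation of $D_n$ through Heiler and Willers (1988). Later work on multivariate signed ranks also rests on asymptotic representation and local asymptotic normality; see Hallin and Paindaveine (2002) and Hallin, Oja and Paindaveine (2006).

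We use none of these results. We compare $T_n$ directly with a sum $\sum_i\Phi(X_i)$, where $\Phi$ is smooth and has compact support. For this sum the effect of a shift is given by Taylor's formula. The error of the comparison is small under the null hypothesis, and Gronwall's inequality shows that it stays small after the shift. This gives asymptotic linearity and the limit law together, for bounded and unbounded scores alike. The estimator is then located by a subgradient inequality at finitely many points. The only limit theorems for random variables needed in this argument are the law of large numbers and the i.i.d. central limit theorem.

The ingredients have precedents, and our contribution is the way they are combined. Lemma A.1 and the conditional variance computation in (A.3) belong to the theory in Hájek and Šidák (1967, Chapter V). Approximation by smooth scores appears in Hájek (1968). Lemma A.2 is a quantitative form of Le Cam's contiguity. Its method, controlling a shifted measure through the logarithmic derivative, comes from the study of quasi-invariance; see Skorohod (1974), Scheutzow and von Weizsäcker (1998), and the shift inequalities for product measures of Bobkov (1999). The convexity of rank dispersions goes back to Jaeckel (1972) and McKean and Schrader (1980). Our last step is a subgradient version of the argument of Hjort and Pollard (1993). Lemma A.3 uses symmetrization and counting in the manner of Vapnik and Chervonenkis (1971).

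Section 2 states the main results. Section 3 treats the affine invariant test and is not needed for Section 2. All proofs are in the Appendix. We do not discuss the breakdown point, which is a separate finite sample question.

## 2 Asymptotics for the test and the estimator

We work under the conditions of HC.

**(i)** $X_i=\mu+e_i$, where the $e_i$ are i.i.d. with density $f(x)=k(\|x\|)$. We write $e=(e_1,\dots,e_n)$, and $G$ and $g$ for the distribution function and density of $\|e_1\|$.

**(ii)** The function $k$ is locally absolutely continuous on $(0,\infty)$, and $\lambda=-k'/k$ (taken as $0$ where $k=0$) satisfies
$$0<I_1=\frac1p\int_0^\infty\lambda^2\,dG<\infty .$$

**(iii)** For a function $h$ on $(0,1)$, the scores have one of the forms
$$a_n(i)=h\Big(\frac{i}{n+1}\Big),\qquad a_n(i)=n\int_{(i-1)/n}^{i/n}h(u)\,du,\qquad a_n(i)=Eh(U_{i:n}),$$
where $U_{i:n}$ is the $i$th of $n$ uniform order statistics.

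**(iv)** $h=h_1-h_2$, with $h_1,h_2$ non-decreasing and square integrable.

Absolute continuity is part of the usual meaning of finite Fisher information, and HC leave it implicit. In the second form of the scores we have supplied the normalizing factor $n$. Put

$$A=\frac1p\int_0^1h^2(u)\,du,\qquad B=\frac1p\int_0^\infty h(G(r))\,\lambda(r)\,dG(r).$$

**Theorem 2.1** *Assume (i)–(iv). For every $\Delta\in\mathbb R^p$,*

$$n^{-1/2}\{T_n(e+\Delta/\sqrt n)-T_n(e)\}\xrightarrow{p}B\Delta, \tag{2.1}$$

*and*

$$n^{-1/2}\,T_n(e+\Delta/\sqrt n)\xrightarrow{d}N_p(B\Delta,A\mathbf I_p). \tag{2.2}$$

The continuous mapping theorem now gives the local power.

**Corollary 2.2** *Assume (i)–(iv) and $A>0$. If $\mu=\Delta/\sqrt n$, then $\|T_n(X)\|^2/(nA)$ converges in distribution to a $\chi^2$ law with $p$ degrees of freedom and non-centrality $B^2\|\Delta\|^2/A$.*

The estimator requires one more condition.

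**(v)** $h$ is non-negative, non-decreasing and not identically zero on $(0,1)$.

**Theorem 2.3** *Assume (i)–(v). Then $B\ge0$, and $B>0$ if $p\ge2$. Whenever $B\ne0$, every measurable choice of minimizer of (1.2) satisfies*

$$\sqrt n(\hat\mu_n-\mu)=\frac{T_n(e)}{B\sqrt n}+o_p(1)\xrightarrow{d}N_p\Big(0,\frac{A}{B^2}\mathbf I_p\Big). \tag{2.3}$$

The condition $B\neq0$ is presupposed in HC, since their limit law also divides by $B^2$. It can fail when $p=1$, for instance with $h\equiv1$ and $f(x)\propto x^2\exp(-x^2/2)$.

## 3 The affine invariant test

For elliptical data HC use $V_n(X)=T_n(\hat\Sigma_n^{-1/2}X)$, where $\hat\Sigma_n$ estimates the scatter matrix. Consider the following conditions.

**(vi)** $X_i=L(\mu+e_i)$, with $L$ non-singular and the $e_i$ as in (i). The statistic $\hat\Sigma_n$ is $\sqrt n$-consistent for $\Sigma=LL^T$.

**(vii)** $h$ is bounded, and $g(r)\le C_1/r$ for some constant $C_1$.

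**Theorem 3.1** *Assume (ii)–(iv), (vi) and (vii), and let $Q$ be the orthogonal matrix $\Sigma^{-1/2}L$. If $\mu=\Delta/\sqrt n$, then*

$$n^{-1/2}V_n(X)\xrightarrow{d}N_p(BQ\Delta,A\mathbf I_p).$$

This is Theorem 4.2 of HC, without their further assumption that $\int r^2\lambda^2(r)\,dG(r)<\infty$. They refer to a technical report for the main estimate, which is supplied here by Lemma A.3.

## A Appendix

Put $\ell(x)=\lambda(\|x\|)U(x)$. By (ii) and symmetry, $E\ell(e_1)=0$ and $E\ell(e_1)\ell(e_1)^T=I_1\mathbf I_p$.

The density $f$ is locally absolutely continuous on almost every line in a given direction. For $p\ge2$ this is because almost every such line misses the origin. For $p=1$ it is because $k'$ is integrable. Since $k'=0$ almost everywhere on $\{k=0\}$, we have $\nabla f=-\ell f$ almost everywhere.

**Lemma A.1** *Under (iii) and (iv), the step functions $\bar h_n(u)=a_n(\lceil nu\rceil)$ converge to $h$ in $L^2(0,1)$.*

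**Proof.** The scores are linear in $h$. Splitting $h_1$ and $h_2$ into positive and negative parts, we may assume that $h$ is non-negative and monotone.

In all three cases $a_n(i)=Eh(\xi_{ni})$, where $\xi_{ni}$ is respectively the constant $i/(n+1)$, uniform on $((i-1)/n,i/n)$, or $U_{i:n}$. Since $\xi_{n,\lceil nu\rceil}\to u$ in probability, $\liminf\bar h_n(u)\ge h(u)$ at each continuity point of $h$. Fatou's lemma gives $\liminf\int\bar h_nh\ge\int h^2$. On the other hand, by Jensen's inequality,

$$\int\bar h_n^2\le\frac1n\sum_{i=1}^nEh^2(\xi_{ni})\le\frac{n+1}{n}\int h^2 .$$

The last step uses monotonicity in the first case. In the other two cases the middle term equals $\int h^2$. Expanding the square shows that $\int(\bar h_n-h)^2\to0$. $\square$

**Lemma A.2** *Assume (i) and (ii). Let $W_n:\mathbb R^{np}\to[0,1]$ be measurable, with $\limsup EW_n(e)\le\varepsilon$ for some $\varepsilon\in(0,1)$. Then*

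$$\limsup EW_n(e+\Delta/\sqrt n)\le C\sqrt\varepsilon,\qquad C=1+\exp(2I_1\|\Delta\|^2). \tag{A.1}$$

**Proof.** Put $Z_n=n^{-1/2}\sum_i\Delta^T\ell(e_i)$ and

$$m_n(t)=EW_n(e+t\Delta/\sqrt n)=\int W_n(x)\prod_{i=1}^n f(x_i-t\Delta/\sqrt n)\,dx .$$

For almost every $x$ the product is absolutely continuous in $t$. We write it as the integral of its derivative and apply Fubini's theorem, which is allowed because $E|Z_n|<\infty$. This gives

$$m_n(t)=m_n(0)+\int_0^tE\big[W_n(e+s\Delta/\sqrt n)\,Z_n\big]\,ds .$$

For $K>0$ we have $W_nZ_n\le KW_n+(Z_n-K)^+$. Hence, for $0\le t\le1$,
$$m_n(t)\le m_n(0)+E(Z_n-K)^++K\int_0^tm_n(s)\,ds,$$
and Gronwall's inequality yields

$$m_n(1)\le \exp(K)\,\{m_n(0)+E(Z_n-K)^+\}. \tag{A.2}$$

The $Z_n$ have constant variance $\sigma^2=I_1\|\Delta\|^2$, so they are uniformly integrable, and they converge in distribution to $Z\sim N(0,\sigma^2)$. Since $z^+\le\exp(2z)$,
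$$E(Z_n-K)^+\to E(Z-K)^+\le\exp(2\sigma^2-2K).$$
Take $\exp(-2K)=\varepsilon$ in (A.2). $\square$

**Proof of Theorem 2.1.** Fix $\varepsilon\in(0,1)$. Choose a smooth function $\varphi$ with compact support in $(0,\infty)$ such that $\int(h\circ G-\varphi)^2\,dG\le\varepsilon^2$. Put

$$\Phi(x)=\varphi(\|x\|)U(x),\qquad S_n(X)=\sum_{i=1}^n\Phi(X_i).$$

The map $\Phi$ is smooth and has compact support.

Let $\rho_{(1)}<\dots<\rho_{(n)}$ be the ordered lengths $\|e_i\|$. Given the lengths, the $U(e_i)$ are independent unit vectors with mean zero. Therefore

$$\frac1nE\|T_n(e)-S_n(e)\|^2=E\int_0^1\{\bar h_n(u)-\varphi(\rho_{(\lceil nu\rceil)})\}^2du\;\longrightarrow\;\int_0^1(h-\varphi\circ G^{-1})^2\,du\le\varepsilon^2 . \tag{A.3}$$

The limit follows from Lemma A.1 and bounded convergence, since the sample quantile $\rho_{(\lceil nu\rceil)}$ tends in probability to $G^{-1}(u)$ for almost every $u$. The final inequality is the substitution $u=G(r)$. Thus $W_n=\min(1,n^{-1/2}\|T_n-S_n\|)$ satisfies $\limsup EW_n(e)\le\varepsilon$, and (A.1) applies to it.

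Let $\Phi'$ be the Jacobian matrix of $\Phi$. By Taylor's formula and the law of large numbers,

$$\frac{S_n(e+\Delta/\sqrt n)-S_n(e)}{\sqrt n}=\frac1n\sum_{i=1}^n\Phi'(e_i)\Delta+O(n^{-1/2})\xrightarrow{p}E\Phi'(e_1)\,\Delta . \tag{A.4}$$

Integration by parts gives
$$E\Phi'(e_1)=E\Phi(e_1)\ell(e_1)^T=B_\varphi\mathbf I_p,\qquad B_\varphi=\frac1p\int\varphi\lambda\,dG,$$
and $|B_\varphi-B|\le\varepsilon\sqrt{I_1}$ by the Cauchy–Schwarz inequality.

Let $r_n$ be the difference between the two sides of (2.1). Combining (A.3), (A.1) and (A.4),

$$\limsup E\min(1,\|r_n\|)\le\varepsilon+C\sqrt\varepsilon+\varepsilon\sqrt{I_1}\,\|\Delta\| .$$

Neither $r_n$ nor $C$ depends on $\varepsilon$, so (2.1) follows.

Finally, $S_n(e)/\sqrt n\xrightarrow{d}N_p(0,A_\varphi\mathbf I_p)$ by the central limit theorem, where $A_\varphi=p^{-1}\int\varphi^2dG$ tends to $A$ as $\varepsilon\to0$. By (A.3), the characteristic functions of $T_n(e)/\sqrt n$ and $S_n(e)/\sqrt n$ at a point $s$ differ by at most $\varepsilon\|s\|+o(1)$. Letting $\varepsilon\to0$ proves (2.2) for $\Delta=0$, and (2.1) extends it to every $\Delta$. $\square$

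**Proof of Theorem 2.3.**

*The sign of $B$.* The density $g(r)$ is a constant multiple of $k(r)r^{p-1}$, and it tends to zero along some sequence $r\to\infty$. Integration by parts therefore gives, for $a>0$,
$$\int_a^\infty\lambda\,dG=g(a)+(p-1)\int_a^\infty \frac{dG(r)}r\ \ge\ (p-1)\int_a^\infty \frac{dG(r)}r .$$
The inequality extends to $a=0$ by taking limits. By (v), each set $\{h\circ G>s\}$ is a half-line up to a $G$-null set. Integrating over $s>0$, we obtain $pB\ge(p-1)\int h(G(r))\,r^{-1}dG(r)$. This proves the first assertion.

*The expansion.* Assume $B>0$ and, by translation equivariance, $\mu=0$. The scores are non-negative and non-decreasing. Also $a_n(n)>0$ for large $n$, so the continuous function $D_n$ tends to infinity with $\|\theta\|$ and has a minimizer.

Let $R_i$ be the rank of $\|e_i-\theta\|$. The rearrangement and Cauchy–Schwarz inequalities give

$$\begin{aligned}D_n(\hat\mu_n)&\ge\sum_ia_n(R_i)\|e_i-\hat\mu_n\|\ \ge\ \sum_ia_n(R_i)\,U(e_i-\theta)^T(e_i-\hat\mu_n)\\&=D_n(\theta)-T_n(e-\theta)^T(\hat\mu_n-\theta).\end{aligned}$$

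Put $w_n(t)=T_n(e-t/\sqrt n)/(B\sqrt n)$ and $Y_n=w_n(0)$. Since $D_n(\hat\mu_n)\le D_n(\theta)$, it follows that

$$w_n(t)^T(\sqrt n\,\hat\mu_n-t)\ge0\quad\text{for all }t\in\mathbb R^p. \tag{A.5}$$

Fix $\varepsilon,M>0$ and a finite $\varepsilon$-net $\mathcal N$ of the ball of radius $M+3\varepsilon$ about the origin. Consider the event
$$\|Y_n\|\le M,\qquad \|w_n(t)-(Y_n-t)\|\le\varepsilon\quad\text{for all }t\in\mathcal N.$$
By (2.1), its probability is $P(\|Y_n\|\le M)-o(1)$.

On this event write $\sqrt n\,\hat\mu_n=Y_n+d\,u$, with $d\ge0$ and $\|u\|=1$. Pick $t\in\mathcal N$ within $\varepsilon$ of $Y_n+3\varepsilon u$. Then $\|Y_n-t\|\le4\varepsilon$ and $\|w_n(t)+3\varepsilon u\|\le2\varepsilon$, so (A.5) gives

$$0\le d\,w_n(t)^Tu+w_n(t)^T(Y_n-t)\le-\varepsilon d+20\varepsilon^2 .$$

Thus $d\le20\varepsilon$. As $Y_n$ is tight and $\varepsilon,M$ are arbitrary, $\sqrt n\,\hat\mu_n-Y_n\xrightarrow{p}0$. Now (2.3) follows from (2.2). $\square$

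This completes the proof of the main results. The rest of the Appendix concerns Section 3. Put $\eta=n^{-1/3}$, and let $\mathcal G_n$ be the set of $p\times p$ matrices within $\eta$ of $\mathbf I_p$ in operator norm.

**Lemma A.3** *Under (i), (iii), (iv) and (vii),*
$$\sup_{\Gamma\in\mathcal G_n}\|T_n(\Gamma e)-T_n(e)\|=o_p(\sqrt n).$$

**Proof.** Take $n$ so large that $\eta\le1/4$. By Kolmogorov's theorem, the empirical distribution function of the $\|e_i\|$ is uniformly within $\eta$ of $G$ with probability tending to one. We work on this event. All $O$-terms below are uniform in $e$ and $\Gamma\in\mathcal G_n$.

Let $R_i(\Gamma)$ be the rank of $\|\Gamma e_i\|$, let $R_i=R_i(\mathbf I_p)$, and put
$$c_i(\Gamma)=a_n(R_i(\Gamma))U(\Gamma e_i)-a_n(R_i)U(e_i).$$

*Size of the terms.* Two observations can change order under $\Gamma$ only if their log-lengths differ by at most $3\eta$. By (vii), $\log\|e_1\|$ has density at most $C_1$. Hence
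$$|R_i(\Gamma)-R_i|\le m:=\lceil(6C_1+2)n\eta\rceil.$$

Let $b(1)\le\dots\le b(n)$ be the scores generated by $h_1+h_2$. Then $|a_n(i)-a_n(j)|\le|b(i)-b(j)|$, and $\sum b(i)^2=O(n)$ by Lemma A.1. We treat the $2m$ extreme ranks using the boundedness of $h$, and obtain

$$\sum_i|a_n(R_i(\Gamma))-a_n(R_i)|\le O(m)+\sum_{j=m+1}^{n-m}\{b(j+m)-b(j-m)\}=O(\sqrt{mn}).$$

Indeed, the last sum telescopes to $4m$ terms, to which we apply the Cauchy–Schwarz inequality. Moreover $\|U(\Gamma e_i)-U(e_i)\|\le2\eta$, and the $c_i(\Gamma)$ are bounded. Consequently

$$\sum_i\|c_i(\Gamma)\|^2=O(n^{5/6}). \tag{A.6}$$

*Number of cases.* The ranks $R_i(\Gamma)$ are determined by the signs of $N=\binom n2$ linear functions of $\Gamma^T\Gamma$. Any $N$ affine functions on $\mathbb R^q$ have at most $(2N+1)^q$ sign patterns. This follows by induction, since adding a function splits only those cells that meet its zero set, each into at most three.

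Partition $\mathcal G_n$ according to the rank vector and a grid of mesh $1/n$ in the entries of $\Gamma$. The number of classes is bounded by a polynomial in $n$, and $T_n(\Gamma e)$ varies by $O(1)$ within each class. Choose one matrix from each class.

*Symmetrization.* Replace each $e_i$ by $s_ie_i$, where the $s_i$ are independent fair signs, independent of $e$. The law of the sample, the event above and the partition are unchanged, as is the $O(1)$ bound. The difference $T_n(\Gamma e)-T_n(e)$ becomes $\sum s_ic_i(\Gamma)$.

Hoeffding's (1963) inequality states that $P(|\sum s_i\gamma_i|>x)\le2\exp(-x^2/(2\sum\gamma_i^2))$ for real numbers $\gamma_i$. Applied to each coordinate, it shows with (A.6) that for $\delta>0$,
$$P\Big(\Big\|\sum_i s_ic_i(\Gamma)\Big\|>\delta\sqrt n\ \Big|\ e\Big)\le2p\exp(-c\,\delta^2n^{1/6}),$$
where $c>0$ is a constant. A union bound over the chosen matrices finishes the proof. $\square$

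**Proof of Theorem 3.1.** Put $e'=e+\Delta/\sqrt n$ and $\hat\Gamma=Q^T\hat\Sigma_n^{-1/2}L$. Since $T_n$ is orthogonally equivariant, $V_n(X)=Q\,T_n(\hat\Gamma e')$.

Applied to indicator functions, Lemma A.2 shows that events whose probability tends to zero for $e$ have the same property for $e'$. Hence Lemma A.3 holds with $e'$ in place of $e$. Also $P(\hat\Gamma\in\mathcal G_n)\to1$, whether the consistency in (vi) is assumed at $\mu=0$ or at $\mu=\Delta/\sqrt n$. It follows that $V_n(X)=Q\,T_n(e')+o_p(\sqrt n)$, and (2.2) gives the result. $\square$
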